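# Event-Triggered Source Seeking for the Unicycle: Counterexamples and a Short Proof for a Corrected Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—Theorem 1 of Rodrigues, Oliveira and Krstić (arXiv:2504.07797) asserts three properties of an event-triggered source seeker: exponential stability of its average system, convergence of the pose to an $\mathcal O(a+1/\omega)$ neighborhood of the source, and a minimum dwell time. Each assertion has counterexamples, so the theorem cannot be proved as stated. This paper gives the counterexamples and proves all three properties for a modified controller. The vehicle, the quadratic field and the formulas for the decay rate and overshoot are retained. Like the original, the controller uses the heading but not the position. It differs in having a drift-free probing motion, a third held input, a gradient estimate integrated over one period, and a purely relative trigger. The result holds for the nonlinear vehicle on any ball of initial poses, once the probing frequency is large enough for that ball and the design parameters. The proof compares the motion between two events with a straight line.

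## I. INTRODUCTION

A controller that shares a network should transmit only when its last command has become inaccurate. Event-triggered control does this by comparing the sampling error with a threshold. For undisturbed linear systems, a small threshold proportional to the state gives exponential stability and a positive time between events [3]. Arbitrarily small disturbances can destroy the second property, which is recovered by adding a constant to the threshold [4].

Source seeking steers a vehicle to the maximum of a measured field without position information [5]. Building on event-triggered extremum seeking [6], Rodrigues, Oliveira and Krstić [1] proposed an event-triggered seeker for the position and heading of a unicycle. Their argument combines a Lyapunov estimate, Plotnikov's averaging theorem [14] and a Riccati comparison for the dwell time.

Their main theorem is false as stated. The probing motion creates a drift proportional to the probing frequency, and the trigger subtracts a constant from its threshold. Section IV shows how these two facts defeat the three conclusions. **The positive result of this paper is therefore a corrected theorem for a different controller, and not a proof of the published statement.**

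The closest later work is by the same authors [2]. There the vehicle turns at a constant rate, only its position is regulated, and a mixed threshold acts on a filtered gradient estimate. The analysis constructs a periodic solution and a time-periodic Lyapunov function along it. That result allows unequal curvatures of the field, whereas the present one regulates the heading as well, so neither contains the other. For static maps, event-triggered extremum seeking has also been analyzed by hybrid averaging [7] and, in the scalar case, by a direct small-gain argument [8].

Here the three conclusions of [1] are obtained for its vehicle and field, on bounded sets of initial poses and at sufficiently high frequency. The controller is arranged so that, between events, the gradient estimate follows a straight line with a small *relative* error. This one estimate yields both the decay and the dwell time. It takes one integration by parts and one Lipschitz bound. No averaging theorem, Riccati comparison, periodic solution or time-varying Lyapunov function is needed.

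The ingredients have earlier sources. The relative trigger and its Lyapunov inequality are Tabuada's [3]. Sideways motion from sinusoidal inputs is classical [9], and oscillating inputs are used for nonholonomic extremum seeking in [10]. Filtering before triggering appears in [2], [7], integration over one period in [11], [12], and demodulation tailored to a given probing signal in [13]. None of these results is invoked in the proofs.

## II. PROBLEM FORMULATION

As in [1], the pose $q=[x,y,\theta]^\top\in\mathbb R^3$ and the measured field satisfy

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\Omega,\tag{1}$$

$$f(q)=f^*-\tfrac12\|q-q^*\|^2.\tag{2}$$

**Assumption 1.** The constants $q^*=[x^*,y^*,\theta^*]^\top$ and $f^*$ are unknown. The controller has access to $f(q(t))$ and $\theta(t)$.

The velocity law of [1] also uses $\theta$. Throughout, $\omega$ is the probing frequency, called $\omega_3$ in [1], and $T=2\pi/\omega$. The dither parameter is $a_3\in(0,2]$, and $a=\frac32a_3$. Norms are Euclidean, and $\langle\cdot\rangle$ is the mean of a $2\pi$-periodic function of the phase $\phi$.

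### A. Linear and Angular Velocities

Put

$$b=a_3/2,\quad \psi(\phi)=b\sin\phi,\quad c_0=\langle\cos\psi\rangle,\quad c_1=\langle\sin\phi\,\sin\psi\rangle.$$

Both means are positive because $0<b\le1$. Let $\hat\theta=\theta-\psi(\omega t)$, and let $R(t)$ be the rotation of $\mathbb R^3$ through $\hat\theta(t)$ about the third axis. Given a held input $u\in\mathbb R^3$, set $w=R^\top u$ and

$$v=b\omega\cos\omega t+\frac{w_1}{c_0}+\frac{w_2}{c_1}\sin\omega t,\qquad \Omega=b\omega\cos\omega t+u_3.\tag{3}$$

With $u=0$, the vehicle moves back and forth along one circular arc and does not drift. The term in $w_2$ moves it sideways.

### B. Estimation Error Dynamics

Define the dither

$$S(\phi)=[\sin\psi,\ c_0-\cos\psi,\ \psi]^\top.\tag{4}$$

It has zero mean. Its entries are bounded by $b$, $b^2/2$ and $b$, so $\|S\|\le\frac32b=a/2$. The estimation error $\tilde q$ is defined by

$$q-q^*=\tilde q+R\,S(\omega t).\tag{5}$$

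Since $\dot{\hat\theta}=u_3$, we have $\dot R=u_3RE$, where $E\xi=[-\xi_2,\xi_1,0]^\top$. Also

$$\dot q=R\,[v\cos\psi,\ v\sin\psi,\ \Omega]^\top,\qquad \tfrac{d}{dt}S(\omega t)=b\omega\cos\omega t\,[\cos\psi,\ \sin\psi,\ 1]^\top.$$

The terms proportional to $\omega$ cancel when (5) is differentiated, leaving the exact equation

$$\dot{\tilde q}=R\,\mathcal B(\omega t)R^\top u,\qquad 
\mathcal B(\phi)=\begin{bmatrix}\cos\psi/c_0&\sin\phi\cos\psi/c_1&S_2\\ \sin\psi/c_0&\sin\phi\sin\psi/c_1&-S_1\\0&0&1\end{bmatrix}.\tag{6}$$

The functions $\sin\psi$ and $\sin\phi\cos\psi$ are odd in $\phi$, so $\langle\mathcal B\rangle=I$.

### C. Gradient Estimate

Let $h=[S^\top,1,\|S\|^2]^\top$. Since $\|S\|^2=1+c_0^2-2c_0\cos\psi+\psi^2$, the five entries of $h$ span the same space as $1,\psi,\psi^2,\sin\psi,\cos\psi$. These functions of $\psi$ are linearly independent on $[-b,b]$. Hence $\langle hh^\top\rangle$ is invertible, and we may define

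$$M(\phi)=-[\,I_3\ \ 0_{3\times2}\,]\,\langle hh^\top\rangle^{-1}h(\phi).$$

This demodulation vector is determined by $a_3$ alone. It satisfies $\langle MS^\top\rangle=-I$ and $\langle M\rangle=\langle M\|S\|^2\rangle=0$. Expanding the square gives

$$\big\langle M\,\big(f^*-\tfrac12\|\zeta+S\|^2\big)\big\rangle=\zeta\qquad\text{for every }\zeta\in\mathbb R^3.\tag{7}$$

The gradient estimate, with the sign convention of [1], is

$$\hat G(t)=R(t)\,\frac1T\int_{t-T}^{t}M(\omega s)f(q(s))\,ds.\tag{8}$$

To fill the integration window, the vehicle probes with $u=0$ during $[-T,0)$. There $\tilde q$ and $R$ are constant, so (7) gives $\hat G(0)=\tilde q(0)$.

### D. Event-Triggered Control Design

**Assumption 2.** The gain $K\in\mathbb R^{3\times3}$, the symmetric matrices $P,Q>0$ and the scalar $\alpha$ satisfy

$$K^\top P+PK=Q,\qquad \alpha>\beta:=\frac{2\|PK\|}{\lambda_{\min}(Q)}.\tag{9}$$

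This is Assumption 3 of [1] with $A=0$ and $B=I$. It implies that $K$ is invertible and that $\beta\ge1$. Fix $\sigma\in(0,1)$, write $|\xi|_P=(\xi^\top P\xi)^{1/2}$, and put

$$\rho=\frac\sigma\alpha,\qquad \kappa=\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad \lambda=\frac{(1-\sigma)\lambda_{\min}(Q)}{2\lambda_{\max}(P)}.\tag{10}$$

**Definition 1 (Static trigger).** Let $t_0=0$. On $[t_k,t_{k+1})$ apply $u=-K\hat G(t_k)$ and let $e(t)=\hat G(t_k)-\hat G(t)$, where

$$t_{k+1}=\inf\{t>t_k:\ \sigma\|\hat G(t)\|-\alpha\|e(t)\|<0\}.\tag{11}$$

If this set is empty, there is no further event.

### E. Closed-Loop Average System

Taking means in (6) and (8) with the state frozen gives

$$\hat G_{\rm av}=\tilde q_{\rm av},\qquad \dot{\tilde q}_{\rm av}(t)=-K\tilde q_{\rm av}(t_k),\quad t\in[t_k,t_{k+1}).\tag{12}$$

This system has its own event times, generated by applying (11) to $\hat G_{\rm av}$.

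## III. STABILITY ANALYSIS

**Theorem 1.** *Consider the vehicle (1) and field (2) with the modified controller (3), (8), (11), initialized as in Section II-C. Let Assumptions 1 and 2 hold, with $a_3\in(0,2]$ and $\sigma\in(0,1)$.*

*(i) The origin of the average system (12) is globally exponentially stable:*

$$\|\tilde q_{\rm av}(t)\|\le\kappa\exp(-\lambda t)\|\tilde q_{\rm av}(0)\|.$$

*(ii) For every $r>0$ there is $\omega^*$, depending only on $r,a_3,K,P,\sigma,\alpha$, with the following property. If $\omega\ge\omega^*$ and $\|q(0)-q^*\|\le r$, the closed-loop solution exists for all $t\ge0$ and satisfies*

$$\|\tilde q(t)\|\le2\kappa\exp(-\lambda t)\|\tilde q(0)\|,\tag{13}$$

$$\|q(t)-q^*\|\le\kappa\exp(-\lambda t)\|q(0)-q^*\|+2\kappa a.\tag{14}$$

*(iii) In both (i) and (ii), consecutive events are separated by at least $\tau^*=\sigma/(4\alpha\|K\|)$.*

The proof is given in the Appendix.

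Inequality (14) is the bound (78) of [1], with the explicit remainder $2\kappa a$ in place of $\mathcal O(a+1/\omega)$. As an example, take $K=k_0I$ with $k_0>0$, $P=I$ and any $\alpha>1$. Then $\kappa=1$ and $\lambda=k_0(1-\sigma)$. Lowering $k_0$ makes the dwell time as long as desired, at the cost of slower convergence.

## IV. COUNTEREXAMPLES FOR THE ORIGINAL DESIGN

### A. The Published Statement

With its frequency assumption substituted, the controller of [1] is

$$\begin{aligned}v&=\cos\theta\,[2a_1\omega\cos2\omega t+u_1]+\sin\theta\,[2a_2\omega\sin2\omega t+u_1],\\ \Omega&=\tfrac12a_3\omega\cos\omega t+u_2.\end{aligned}\tag{15}$$

Here $a_1,a_2>0$ and $u=-K\hat G(t_k)$ with $K\in\mathbb R^{2\times3}$. In this section, $\hat G$ is the field value multiplied by a vector of sinusoids with amplitudes $4/a_i$.

Let $J_m$ denote the Bessel functions of the first kind, and put

$$\delta=a_1\omega J_2(a_3),\qquad j=J_0(a_3),\qquad \gamma_\pm=\cos2\theta^*\pm\sin2\theta^*.$$

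For $0<a_3\le2$ we have $\delta>0$ and $0<j<1$. In the original time variable, the average model [1, (30), (32), (34), (74)] for $z=\hat G_{\rm av}=\tilde q_{\rm av}$ is

$$\dot z=Az+Bu+\bar\Delta,\tag{16}$$

$$A=\frac\delta2\begin{bmatrix}0&0&\gamma_-\\0&0&\gamma_+\\0&0&0\end{bmatrix},\quad 
B=\frac12\begin{bmatrix}1+j\gamma_+&0\\1-j\gamma_-&0\\0&2\end{bmatrix},\quad 
\bar\Delta=\frac{\delta\gamma_+}2\begin{bmatrix}1\\-1\\0\end{bmatrix}.$$

Its input is $u=-Kz(t_k)$, its sampling error is $e=z(t_k)-z$, and its trigger is

$$t_{k+1}=\inf\{t>t_k:\ \sigma\|z\|-\alpha(\|e\|+\delta)<0\}.\tag{17}$$

The hypotheses are that $A-BK$ is Hurwitz, with Lyapunov pair $P,Q$, and that $\alpha>2\|P(A-BK)\|/\lambda_{\min}(Q)$. For large $\omega$, [1, Theorem 1] asserts local exponential stability of $z=0$, a positive dwell time, and (14) with remainder $\mathcal O(a+1/\omega)$.

These hypotheses can be met for all $\omega$ with a single gain. Take $\theta^*=0$. The first column of $B$, the third column of $A/\omega$ and the second column of $B$ form a basis independent of $\omega$. In this basis the pair $(A,B)$ reads

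$$\dot\xi_1=u_1,\qquad \dot\xi_2=\omega\xi_3,\qquad \dot\xi_3=u_2.$$

The feedback $u=-[\xi_1,\ \xi_2+\xi_3]^\top$ gives the Hurwitz polynomial $(p+1)(p^2+p+\omega)$. One can then choose $P$, $Q$ and $\alpha$ as required.

### B. Failure of the Three Conclusions

**Proposition 1.** *Let $a_1,a_2>0$ and $a_3\in(0,2]$.*

*(a) Whatever the input $u$, every solution of (16) on $[0,\infty)$ satisfies $\limsup_{t\to\infty}\|z(t)\|\ge|\gamma_+|$.*

*(b) If $\|z(0)\|<\alpha\delta/\sigma$, rule (17) gives $t_k=0$ for every $k$.*

*(c) Let $\theta^*=0$ and $q(0)=q^*$, and fix $K$ and $r>0$. For all sufficiently large $\omega$, the vehicle (1), (15) leaves the ball $\|q-q^*\|\le r$. This holds for every non-Zeno update schedule and for continuous updating.*

*Proof.* (a) Let $\eta=\sin2\theta^*$ and $n=[1-j\gamma_-,\ -1-j\gamma_+,\ 0]^\top$. Then $n^\top B=0$. Using $\gamma_+-\gamma_-=2\eta$ and $\gamma_+^2+\gamma_-^2=2$, we find

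$$n^\top\dot z=\delta\,[(1+j\eta)\gamma_+-(j+\eta)z_3].$$

Here $1+j\eta>0$. Also $|j+\eta|\le1+j\eta$, because the difference of their squares is $(1-j^2)(1-\eta^2)$. If $\limsup\|z\|<|\gamma_+|$, the bracket eventually has a fixed sign and is bounded away from zero. Then $n^\top z$ is unbounded, a contradiction.

(b) The expression in (17) is negative at $t=0$, and by continuity it is negative just after $0$. Thus $t_1=0$. The update changes nothing, so the argument repeats.

(c) Choose an integer $N$ with $2\pi Na_1J_2(a_3)>r$. Suppose the vehicle stays in the ball for $\phi=\omega t\in[0,2\pi N]$. Then $u$ is bounded independently of $\omega$ and of the schedule. Hence $\theta=\frac{a_3}2\sin\phi+\mathcal O(1/\omega)$, and

$$\frac{dx}{d\phi}=a_1[1+\cos(a_3\sin\phi)]\cos2\phi+a_2\sin(a_3\sin\phi)\sin2\phi+\mathcal O(1/\omega).$$

The first term has mean $a_1J_2(a_3)$. The second changes sign under $\phi\mapsto\pi-\phi$, so its mean is zero. Therefore

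$$x(NT)-x^*=2\pi Na_1J_2(a_3)+\mathcal O(1/\omega),$$

which exceeds $r$ for large $\omega$. ∎

Part (a) rules out convergence to zero whenever $\gamma_+\ne0$. The lower bound is $1$ at $\theta^*=0$, and $(1+\sqrt3)/2$ at the value $\theta^*=\pi/6$ simulated in [1]. Part (b) rules out a dwell time on a whole neighborhood of the origin. Part (c) rules out the remainder $\mathcal O(a+1/\omega)$.

The proof in [1] uses its inequality (86) for all time. That inequality forces $\|z\|\ge\alpha\delta/\sigma$, which is incompatible with the decay derived from it. The proof also averages with small parameter $1/\omega$, although $A$ and $\bar\Delta$ are proportional to $\omega$.

By (a) and (c), changing the trigger alone cannot repair the theorem. Nor is it enough to set $\delta=0$, since then $A=0$ and $A-BK$ has rank at most two. This is why (3) both removes the drift and adds a third held input.

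### C. What Holds for the Original Average Model

A weaker conclusion follows from a mixed threshold of the kind studied in [4]. The rule below agrees with (17) wherever $\|z\|\ge2\delta/\rho$.

**Proposition 2.** *Let $F=A-BK$ satisfy $F^\top P+PF=-Q$ with symmetric $P,Q>0$. Let $\alpha\ge2\max\{\|P\|,\|PBK\|\}/\lambda_{\min}(Q)$, and define $\rho,\kappa,\lambda$ by (10). Update $u=-Kz(t_k)$ in (16) when $\|e\|$ exceeds $\mu(z)=\max\{\rho\|z\|-\delta,\ \delta\}$. Then there is a positive dwell time independent of $z(0)$, and*

$$\|z(t)\|\le\kappa\max\{\exp(-\lambda t)\|z(0)\|,\ 2\delta/\rho\},\qquad t\ge0.$$

*Proof.* Let $z_k=z(t_k)$. Since $\mu$ is $\rho$-Lipschitz, an event requires $\|e\|\ge\mu(z_k)/(1+\rho)$. Between events, $\dot e=Ae-Fz_k-\bar\Delta$. Also $\|\bar\Delta\|\le\delta\le\mu(z_k)$ and $\|z_k\|\le2\mu(z_k)/\rho$. Therefore

$$\|e(t_k+s)\|\le s\exp(\|A\|s)\,(1+2\|F\|/\rho)\,\mu(z_k),$$

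which gives the dwell time. Wherever $\|z\|\ge2\delta/\rho$, the trigger ensures $\|e\|+\delta\le\rho\|z\|$. From $\dot z=Fz-BKe+\bar\Delta$ we then obtain

$$\tfrac d{dt}|z|_P^2\le-\lambda_{\min}(Q)\|z\|\big(\|z\|-\alpha(\|e\|+\delta)\big)\le-2\lambda|z|_P^2.$$

Thus $|z|_P$ decays at rate $\lambda$ while it exceeds $2\delta\sqrt{\lambda_{\max}(P)}/\rho$. ∎

## V. CONCLUSIONS

The main theorem of [1] fails for its own controller. Its three conclusions hold for the modified controller of Section II, on bounded sets of initial poses and at sufficiently high frequency. The shortness of the proof comes partly from the design, which makes every approximation error proportional to the held input.

The analysis uses the exact field (2) and noise-free measurements. The demodulation vector grows as $a_3\to0$, and the required frequency depends on $a_3$. Measurement noise and more general fields are not treated.

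## APPENDIX: PROOF OF THEOREM 1

Part A proves decay during one holding interval, and Part B bounds the length of that interval. Part C joins the intervals by induction. The notation is that of Section II, so $\rho<1$. For a continuous periodic function $X$, write $\bar X=\max_\phi\|X(\phi)\|$.

### A. Stability Analysis

**Lemma 1.** *For every $L>0$ there is $C=C(L,a_3)$ with the following property. Suppose that $\|\tilde q\|\le L$ and $\|u\|\le U$ on $[t'-T,t'']$, and that $u$ is constant on $[t',t'']$. Then, for $t\in[t',t'']$,*

$$\|\tilde q(t)-\tilde q(t')-(t-t')u\|\le CTU,\qquad \|\hat G(t)-\tilde q(t)\|\le CTU.\tag{18}$$

*Proof.* The function $W(\phi)=\int_0^\phi(\mathcal B-I)$ is periodic because $\langle\mathcal B\rangle=I$. By (6) and $\dot R=u_3RE$, on $[t',t'']$ we have

$$\frac d{dt}\Big[\tilde q-\frac1\omega RW(\omega t)R^\top u\Big]=u-\frac{u_3}\omega R(EW-WE)R^\top u.$$

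Moreover, $|u_3|(t-t')=|\tilde q_3(t)-\tilde q_3(t')|\le2L$. Integration therefore bounds the first expression in (18) by $2\bar W(1+2L)U/\omega$.

For the second, let $\zeta=R^\top\tilde q$. Then $\dot\zeta=-u_3E\zeta+\mathcal BR^\top u$, so $\|\dot\zeta\|\le(L+\bar{\mathcal B})U$. By (5),

$$f(q(s))=f^*-\tfrac12\|\zeta(s)+S(\omega s)\|^2.$$

For $s\in[t-T,t]$, replacing $\zeta(s)$ by $\zeta(t)$ changes this value by at most $(L+a)(L+\bar{\mathcal B})TU$. After the replacement, (8) equals $R(t)\zeta(t)=\tilde q(t)$ by (7). The second expression in (18) is thus at most $\bar M(L+a)(L+\bar{\mathcal B})TU$. ∎

*Decay along a line.* Since $\alpha>\beta$, we can fix $\rho'$ with $\rho<\rho'<\sigma/\beta$. Put

$$\lambda'=\frac{(1-\beta\rho')\lambda_{\min}(Q)}{2\lambda_{\max}(P)}>\lambda.$$

For $g\in\mathbb R^3$, let $\ell(s)=g-sKg$. Wherever $\|g-\ell\|\le\rho'\|\ell\|$, equation (9) gives

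$$\frac d{ds}|\ell|_P^2=-\ell^\top Q\ell-2\ell^\top PK(g-\ell)\le-2\lambda'|\ell|_P^2.\tag{19}$$

*The induction hypothesis.* If $\tilde q(0)=0$, then $u$, $\tilde q$ and $\hat G$ remain zero and no further event occurs. In that case (14) follows from $\|S\|\le a/2$.

Otherwise, we show by induction that each $t_k$ is finite, that $g_k=\hat G(t_k)\ne0$, and that

$$\begin{gathered}|g_k|_P\le\exp(-\lambda t_k)|\tilde q(0)|_P,\qquad \|\tilde q(t_k)\|\le2\|g_k\|,\\ \|u\|\le2\|K\|\|g_k\|\quad\text{on }[t_k-T,t_k).\end{gathered}\tag{20}$$

The initialization gives this for $k=0$. Assume it for some $k$, and write $g=g_k$. Then $\|g\|\le r_1:=\kappa(r+a)$.

*Comparison with the line.* Let $\tau_1=\|K^{-1}\|/(1-\rho)$, which exceeds $\tau^*$, and require $T\le\tau^*$. Hold $u=-Kg$ throughout $[t_k,t_k+\tau_1]$, ignoring events. The resulting trajectory agrees with the closed-loop trajectory up to the next event.

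By (6) and (20), on $[t_k-T,t_k+\tau_1]$ we have

$$\|u\|\le U:=2\|K\|\|g\|,\qquad \|\tilde q\|\le L:=2r_1(1+\bar{\mathcal B}\|K\|\tau_1).$$

The constant $L$ depends on neither $k$ nor $\omega$. Take $C$ from Lemma 1 and set $\varepsilon=6C\|K\|T$. Applying (18) at $t_k$ and at $t_k+s$ gives, for $0\le s\le\tau_1$,

$$\|\tilde q(t_k+s)-\ell(s)\|\le\varepsilon\|g\|,\qquad \|\hat G(t_k+s)-\ell(s)\|\le\varepsilon\|g\|.\tag{21}$$

Choose $\omega^*$, independently of $k$, so that every $\omega\ge\omega^*$ gives $T\le\tau^*$ and

$$4\varepsilon\le\rho,\quad \rho+8\varepsilon\le\rho',\quad 1+4\kappa\varepsilon\le\exp\big((\lambda'-\lambda)\tau^*\big),\quad 4\varepsilon r_1\le a.\tag{22}$$

*Decay before the next event.* Let $s_k=t_{k+1}-t_k$, which for the moment may be infinite. Below, $\hat G$, $\tilde q$ and $e=g-\hat G$ are evaluated at $t_k+s$. For $0\le s\le\min\{s_k,\tau_1\}$, rule (11) and continuity give

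$$\|e\|\le\rho\|\hat G\|,\qquad\text{hence}\qquad \|g\|\le2\|\hat G\|.\tag{23}$$

By (21) and $\varepsilon\le\frac14$, it follows that $\|g\|\le2\|\ell\|+\frac12\|g\|$. Thus $\|g\|\le4\|\ell\|$, and (21) yields

$$\|\tilde q-\ell\|\le4\varepsilon\|\ell\|,\qquad \|\hat G-\ell\|\le4\varepsilon\|\ell\|.\tag{24}$$

Consequently,

$$\|g-\ell\|\le\rho\|\hat G\|+4\varepsilon\|\ell\|\le(\rho+8\varepsilon)\|\ell\|\le\rho'\|\ell\|.$$

So (19) applies throughout this range of $s$, and

$$|\ell(s)|_P\le\exp(-\lambda's)|g|_P.\tag{25}$$

### B. Avoidance of Zeno Behavior

The second inequality in (21) says that

$$\|e-sKg\|\le\varepsilon\|g\|.\tag{26}$$

Up to the next event, (23) implies $\|e\|\le\frac\rho{1-\rho}\|g\|$. At $s=\tau_1$, however, (26) gives

$$\|e\|\ge\Big(\frac1{1-\rho}-\varepsilon\Big)\|g\|>\frac\rho{1-\rho}\|g\|.$$

Hence $s_k<\tau_1$. At $s=s_k$, continuity and (23) give $\|e\|=\rho\|\hat G\|\ge\frac\rho2\|g\|$. By (26), $s_k\|K\|+\varepsilon\ge\rho/2$. Since $\varepsilon\le\rho/4$,

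$$s_k\ge\frac{\rho}{4\|K\|}=\tau^*.\tag{27}$$

### C. Completion of the Induction

Combining (24), (25), (27) and the third condition in (22), we obtain

$$|g_{k+1}|_P\le(1+4\kappa\varepsilon)\exp(-\lambda's_k)|g|_P\le\exp(-\lambda s_k)|g|_P.$$

This gives the first inequality in (20) for $k+1$. By (23), $\|g\|\le2\|g_{k+1}\|$, so $g_{k+1}\neq0$. The second inequality follows from (21):

$$\|\tilde q(t_{k+1})\|\le\|g_{k+1}\|+2\varepsilon\|g\|\le2\|g_{k+1}\|.$$

The third holds because $s_k\ge T$, so that $u=-Kg$ on $[t_{k+1}-T,t_{k+1})$. The induction is complete. By (27), $t_k\to\infty$, and the solution exists for all $t\ge0$.

On each holding interval, (20), (24) and (25) now give

$$\|\tilde q(t)\|\le(1+4\varepsilon)\,\kappa\exp(-\lambda t)\|\tilde q(0)\|,\tag{28}$$

which implies (13). Applying (5) and $\|S\|\le a/2$ at times $0$ and $t$, we get

$$\|q(t)-q^*\|\le\kappa\exp(-\lambda t)\|q(0)-q^*\|+\tfrac12(\kappa+1)a+4\varepsilon r_1.$$

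The last two terms total at most $2\kappa a$, which proves (14).

Finally, a solution of the average system (12) equals $\ell$ on each holding interval. For it, (21) holds with $\varepsilon=0$, for every initial value and with no condition on $\omega$. The same induction gives (27) and (28) with $\varepsilon=0$. This proves (i) and the remaining case of (iii). ∎

## REFERENCES

[1] V. H. P. Rodrigues, T. R. Oliveira and M. Krstić, "Event-triggered source seeking control for nonholonomic systems," arXiv:2504.07797, 2025.

[2] V. H. P. Rodrigues, T. R. Oliveira and M. Krstić, "Nonholonomic event-triggered source seeking," arXiv:2611.26802, 2026.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Automat. Contr.*, 52:1680–1685, 2007.

[4] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Automat. Contr.*, 59:2644–2656, 2014.

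[5] C. Zhang, D. Arnold, N. Ghods, A. Siranosian and M. Krstić, "Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity," *Systems & Control Letters*, 56:245–252, 2007.

[6] V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne and M. Krstić, "Event-triggered and periodic event-triggered extremum seeking control," *Automatica*, 174:112161, 2025.

[7] M. Abdelgalil and J. I. Poveda, "On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach," arXiv:2512.09113, 2025.

[8] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić and Z.-P. Jiang, "Small-gain analysis of robust event-triggered extremum seeking for scalar maps," arXiv:2611.25161, 2026.

[9] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: Steering using sinusoids," *IEEE Trans. Automat. Contr.*, 38:700–716, 1993.

[10] V. Grushkovskaya and A. Zuyev, "Extremum seeking approach for nonholonomic systems with multiple time scale dynamics," arXiv:2005.11370, 2020.

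[11] M. Haring, N. van de Wouw and D. Nešić, "Extremum-seeking control for nonlinear systems with periodic steady-state outputs," *Automatica*, 49:1883–1891, 2013.

[12] Y. Zhu and E. Fridman, "Extremum seeking via a time-delay approach to averaging," *Automatica*, 135:109965, 2022.

[13] "Servos for local map exploration onboard nonholonomic vehicles for extremum seeking," arXiv:2509.16365, 2025.

[14] V. A. Plotnikov, "Averaging of differential inclusions," *Ukrainian Mathematical Journal*, 31:454–457, 1980.
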